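# Model Heterogeneity Can Accelerate Gossip Distillation: The Exact Gap on Every Graph and a Sharp Limit on All Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Peers with different architectures can learn together by gossiping predictions. Existing theory assumes that their tangent spaces are nearly aligned and obtains a rate proportional to the algebraic connectivity $\lambda_2$. We ask what the rate is when the tangent spaces are unrelated. In the frozen-kernel model, let each peer $i$ of $N$ lack an independent, uniformly random fraction $\varepsilon_i$ of the logit directions. On every connected graph we determine the high-dimensional limit of the gap that replaces $\lambda_2$. It is at most $\lambda_2$ when $\sum_i\varepsilon_i<1$, vanishes at $\sum_i\varepsilon_i=1$, and then reopens. If each peer lacks a fraction $\varepsilon\ge4/N$, amounting to at least order $\log N$ directions, the gap is at least $\varepsilon^2/384$ with high probability **on every connected graph**, although $\lambda_2$ can be of order $N^{-2}$. Finally, no choice of tangent spaces with trivial intersection beats the limiting gap of random spaces with four times the deficits. The constant four is optimal.

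## 1 Introduction

In gossip knowledge distillation (KD), the endpoints of a random edge exchange soft predictions on a reference set, and each takes a gradient step toward the other. No parameters are averaged, so the architectures may differ. Each peer can follow its neighbour only within its own tangent space, the set of logit directions that its parameters can move.

Fang et al. (2026) prove that this process contracts, up to an error floor, at a rate of order $\eta\alpha p_{\min}\lambda_2/|E|$ per event. Their alignment assumption A10 limits the part of a KD pull that leaves the student's tangent space. The permitted coefficient is proportional to $\lambda_2^2$, so a large sparse network tolerates almost no misalignment.

We study the opposite case, in which the tangent spaces are independent. Misalignment then has two effects. It obstructs imitation, because a student cannot follow every direction. It also absorbs errors, because an error cannot pass intact through a peer that is unable to represent it. We determine the balance exactly. In a large network absorption dominates, and errors die out locally instead of being averaged across the graph.

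**Contributions.** We give a variational formula for the limiting gap on every graph and for all deficits (Theorem 1). We prove a finite-dimensional lower bound that needs only logarithmically many missing directions per peer (Theorem 2). We bound the gap of arbitrary tangent spaces by the same formula at four times the deficits, and show that four is sharp (Theorem 3). The lower bounds give a convergence rate for the nonlinear random-edge process that needs no alignment assumption. Per sweep of the edges, it depends on neither $N$ nor $\lambda_2$ (Theorem 4).

### 1.1 Related Work

**Decentralized distillation.** Our model and weighted energy come from Fang et al. (2026). Afonin and Karimireddy (2022) relate alternating distillation between two kernel models to alternating projections. The idea that agreement between different views can identify a target goes back to co-training (Blum and Mitchell 1998).

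**Consensus under subspace constraints.** The operator we study is a sheaf Laplacian (Hansen and Ghrist 2019). It also governs distributed linear equation solvers (Mou, Liu and Morse 2015). For square nonsingular systems, Anderson et al. (2015) prove that its gap is at most $\lambda_2$, and remark that a lower bound may need further assumptions. Square systems are exactly our critical case. Cao et al. (2016) study the effect of topology on such solvers. Azizan-Ruhi et al. (2017) express the rate of a server-based version through the spectrum of the average projector. We know of no earlier evaluation of the gap for random subspaces on general graphs, or comparison with all other subspaces.

**Spectral edges and capacity.** Our dual formula belongs to the family of edge formulas begun by Lehner (1999). See Parmaksiz and van Handel (2025) for singular values, Kunisky (2026) for semidefinite formulations, and Collins and Yamagishi (2026) for a proof by Gaussian comparison. Its equality conditions are the coherent-potential equations, which Neu and Speicher (1995) showed to be exact for free disorder. On vertex-transitive graphs it reduces to the edge of a free compression (Nica and Speicher 1996).

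We additionally need the first eigenvalue above a large kernel, and estimates uniform in $N$. Our lower bounds adapt the escape argument of Gordon (1988) to several Gaussian matrices, in the manner of Akhtiamov et al. (2024). The upper bound for arbitrary designs is inspired by capacity estimates for small obstacles (Rauch and Taylor 1975) and uses a discrete form of Kato's inequality.

## 2 Preliminaries

### 2.1 Important Notations

| Symbol | Description |
|---|---|
| $\mathcal G=(V,E)$, $\mathcal L$ | Connected simple graph on $N\ge2$ peers, and its Laplacian |
| $n=M(C-1)$ | Dimension of the centered logits for $M$ reference points and $C$ classes |
| $Z_i\in\mathbb R^n$, $P_i$ | Logits and predictions $\operatorname{softmax}(Z_i/\tau)$ |
| $\Theta_i$, $T_i$, $\Pi_i$ | Logit kernel, its nonzero range (the tangent space), and the projector onto $T_i$ |
| $k_i$, $\varepsilon_i=k_i/n$ | Codimension of $T_i$, and the *deficit* of peer $i$ |
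| $T$, $T_\cap$ | The product $T_1\times\dots\times T_N$ and the intersection $\bigcap_iT_i$ |
| $A[U]$ | $\sum_{i,j}A_{ij}\langle U_i,U_j\rangle$, for a symmetric $N\times N$ matrix $A$ |

Thus $\mathcal L[U]=\sum_{\{i,j\}\in E}\|U_i-U_j\|^2$. We write $\|u\|_W^2=\langle u,Wu\rangle$, $k_{\min}=\min_ik_i$, and $d_{\max}$ for the maximum degree.

### 2.2 Core Assumptions

The first three labels match those of Fang et al. They are used only for statements about the dynamics.

**(A1) Bounded logits.** Logit entries are bounded by $G_z$ along the trajectory. Put $p_{\min}=e^{-2G_z/\tau}/C$.

**(A3) Capacity floor.** Fix target logits $Z^\star$. Let $Z_i^\circ$ be the nearest point of the reachable class $Z_i^0+T_i$, and put $B_z^2=N^{-1}\sum_i\|Z_i^\circ-Z^\star\|^2$. This is the logit analogue of their $B_f^2$.

**(A4) Frozen kernels.** Logits are affine in the parameters, and $\kappa_-\Pi_i\preceq\Theta_i\preceq\kappa_+\Pi_i$ with $\kappa_->0$.

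**(R) Independent tangent spaces.** The $T_i$ are independent, and $T_i$ is uniform among subspaces of codimension $k_i$, where $0<k_i<n$.

Assumption R replaces A10. It holds when the logit Jacobians have independent standard Gaussian entries. Theorem 3 does not use it.

## 3 System Architecture

### 3.1 Random-Edge KD Events

At each event an edge $\{i,j\}$ is drawn uniformly and independently. Each endpoint takes a gradient step of size $\eta$ on $\alpha\tau^2D_{\rm KL}(\text{teacher}\,\|\,\text{student})$, with a live, detached teacher and $0<\alpha\le1$. Under A4, with $w=\eta\alpha\tau$,

$$
Z_i^+=Z_i-w\Theta_i(P_i-P_j),\qquad Z_j^+=Z_j+w\Theta_j(P_i-P_j).\tag{1}
$$

### 3.2 The Distillation Gap

Let $H$ be the symmetric operator on $T$ with quadratic form $\mathcal L[\cdot]$. Its kernel consists of the tuples $(v,\dots,v)$ with $v\in T_\cap$. The **distillation gap** $\gamma$ is the smallest positive eigenvalue of $H$.

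Identical tangent spaces give $\gamma=\lambda_2$. Whenever $T_\cap\ne\{0\}$ we have $\gamma\le\lambda_2$, because a $\lambda_2$-eigenvector of $\mathcal L$ tensored with a vector of $T_\cap$ is an eigenvector of $H$.

## 4 Theoretical Convergence Analysis

We first show that $\gamma$ sets the rate, and then evaluate it. The proofs are in the appendix.

### 4.1 KD Geometry

**Lemma 1 (The gap sets the rate).** *Assume A1, A3, A4 and $\eta\alpha\kappa_+\le1$. Put*

$$
\mathcal V_t=\frac1N\sum_i\|Z_i^t-Z_i^\circ-v\|^2_{\Theta_i^\dagger},
$$

*where $v\in T_\cap$ minimizes $\mathcal V_0$.*

*(a) The process (1) satisfies*

$$
\mathbb E\mathcal V_t\le\Big(1-\frac{\eta\alpha p_{\min}\kappa_-\gamma}{|E|}\Big)^t\mathcal V_0+\frac{d_{\max}B_z^2}{p_{\min}\kappa_-\gamma}.\tag{2}
$$

*(b) Suppose $B_z=0$. For each $t$, the supremum of $\mathbb E\mathcal V_t/\mathcal V_0$ over initial states in any neighbourhood of $Z^\star$ is at least $\big(1-\eta\alpha\kappa_+\gamma/(2|E|)\big)^{2t}$.*

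*(c) Suppose $B_z=0$ and $T_\cap=\{0\}$. Let each active peer add a task step $-\eta(1-\alpha)\Theta_i\nabla f_i(Z_i)$, where $f_i$ is convex, $L_f$-smooth and minimized at $Z^\star$. Then (2) still holds if $\eta\kappa_+\max\{1,L_f\}\le1$.*

Softmax is $1/(2\tau)$-Lipschitz. The function-space disagreement $\Psi_t^f=N^{-1}\sum_i\mathbb E\|P_i^t-\bar P^t\|^2$ is therefore at most $(\kappa_+\mathbb E\mathcal V_t+B_z^2)/(2\tau^2)$.

### 4.2 The Exact Gap

For $\varepsilon\in(0,1)^N$ define

$$
\Lambda(\mathcal G,\varepsilon)=\min\Big\{\sum_{\{i,j\}\in E}\|z_i-z_j\|^2:\ z_i\in\mathbb R^N,\ \ \sum_i\|z_i\|^2=1,\ \ z_i(i)^2=\varepsilon_i\|z_i\|^2\Big\}.\tag{3}
$$

Each peer receives a vector at a prescribed angle to its own coordinate axis, and neighbouring vectors are placed as close together as possible.

**Lemma 2 (Dual form).** *Let $D_k(y)=\mathcal L+\operatorname{diag}(\varepsilon_iy_i)-y_ke_ke_k^\top$. Then*

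$$
\Lambda(\mathcal G,\varepsilon)=\sup_{y\in\mathbb R^N}\ \min_k\ \lambda_{\min}\big(D_k(y)\big).\tag{4}
$$

*If $0<\lambda<\Lambda$, some $y$ satisfies $D_k(y)\succ\lambda I$ for all $k$. Its entries can be taken all positive if $\sum_i\varepsilon_i>1$, and all negative if $\sum_i\varepsilon_i<1$.*

Thus $\Lambda$ is the value of a semidefinite program. It is nondecreasing in each deficit on the region $\sum_i\varepsilon_i>1$.

**Theorem 1 (Exact gap).** *Fix $\mathcal G$, assume R, and let $n\to\infty$ with $k_i/n\to\varepsilon_i\in(0,1)$. Then*

$$
\gamma\longrightarrow\Lambda(\mathcal G,\varepsilon)\quad\text{in probability}.
$$

*The limit is zero exactly when $\sum_i\varepsilon_i=1$. It is at most $\lambda_2$ when $\sum_i\varepsilon_i<1$.*

The threshold is the same on every graph. Below it, the peers have many functions on which they could agree, and heterogeneity cannot improve the gap. At the threshold, gossip becomes arbitrarily slow even on a complete graph. Above it, agreement overdetermines the function and the gap reopens.

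### 4.3 Bounds Uniform in the Network

The next result allows $N$ to be exponentially large in $n$.

**Theorem 2 (Finite dimensions).** *Assume R. Let $0<\delta<1$ satisfy $(1-\delta)\sum_i\varepsilon_i>1$. With probability at least $1-3Ne^{-\delta^3k_{\min}/256}$, we have $T_\cap=\{0\}$ and*

$$
\gamma\ge(1-\delta)\,\Lambda\big(\mathcal G,(1-\delta)\varepsilon\big).
$$

**Lemma 3 (Green function bound).** *Let all deficits equal $\varepsilon>1/N$, and put $g(s)=\max_i\big((\mathcal L+sI)^{-1}\big)_{ii}$. Then*

$$
\Lambda(\mathcal G,\varepsilon)\ge\sup_{s>0}\Big\{\frac{\varepsilon}{g(s)}-s\Big\},\tag{5}
$$

*with equality if $\mathcal G$ is vertex-transitive. If $\varepsilon\ge2/N$, then $\Lambda(\mathcal G,\varepsilon)\ge\varepsilon^2/48$ on every connected graph.*

### 4.4 Limits of Design

A designer who knows the graph could coordinate the missing directions. The next lemma bounds the effect of each missing direction, however the others are oriented.

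**Lemma 4 (Subadditivity of capacity).** *Let the $T_i$ be arbitrary, and let $B\succ0$ be $\mathcal L$ plus a diagonal matrix. Let $R_T$ be the inverse of the compression of $B\otimes I$ to $T$, extended by zero on $T^\perp$. For $\phi\in[0,\infty)^N$ and $f=B^{-1}\phi$,*

$$
\frac1n\sum_{r=1}^n\langle\phi\otimes e_r,R_T(\phi\otimes e_r)\rangle\ \ge\ \phi^\top f-\sum_i\frac{\varepsilon_if_i^2}{(B^{-1})_{ii}}.\tag{6}
$$

**Theorem 3 (Random spaces are optimal up to a factor four).** *On any connected graph and in any dimension, let $T_1,\dots,T_N$ be arbitrary subspaces with $0<\varepsilon_i<1/4$ and $T_\cap=\{0\}$. Then*

$$
\gamma\le\Lambda(\mathcal G,4\varepsilon).
$$

*The statement fails if $4$ is replaced by any smaller positive constant.*

The condition $T_\cap=\{0\}$ excludes only designs that already satisfy $\gamma\le\lambda_2$.

### 4.5 Combined Bound

**Theorem 4 (Main convergence result).** *Let $\mathcal G$ be any connected graph. Assume R with $\varepsilon_i\ge\varepsilon\ge4/N$ for all $i$. With probability at least $1-3Ne^{-\varepsilon n/2048}$, we have $T_\cap=\{0\}$ and $\gamma\ge\varepsilon^2/384$. On this event, under the hypotheses of Lemma 1,*

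$$
\mathbb E\mathcal V_t\le\exp\Big(-\frac{\eta\alpha p_{\min}\kappa_-\varepsilon^2}{384}\cdot\frac t{|E|}\Big)\mathcal V_0+\frac{384\,d_{\max}B_z^2}{p_{\min}\kappa_-\varepsilon^2},
$$

*where the expectation is over the sampled edges.*

When $B_z=0$, every peer converges to $Z^\star$ without labels. The number of activations per edge needed to halve the error is bounded independently of the graph. With identical tangent spaces on a ring, Lemma 1(b) shows that order $N^2$ activations per edge are needed.

## 5 Worked Examples

The values below are evaluations of (5) for equal deficits $\varepsilon>1/N$. They are derived in Appendix B.7.

| Graph | $\lambda_2$ | $\Lambda$ |
|---|---|---|
| Complete | $N$ | $\big(\sqrt{\varepsilon(N-1)}-\sqrt{1-\varepsilon}\big)^2$ |
| Ring, $N\to\infty$ | $\Theta(N^{-2})$ | $2-2\sqrt{1-\varepsilon^2}$ |
| Two-dimensional torus, $N\to\infty$ | $\Theta(N^{-1})$ | $\sim4\pi\varepsilon/\log(1/\varepsilon)$ as $\varepsilon\to0$ |
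| Torus of dimension $d\ge3$, $N\to\infty$ | $\Theta(N^{-2/d})$ | $\sim\varepsilon/g_d(0)$ as $\varepsilon\to0$ |

Here $g_d$ is the diagonal Green function of $\mathbb Z^d$.

**Slowdown, then acceleration.** On a ring in which each peer lacks a tenth of the directions:

| $N$ | $10$ | $20$ | $100$ | $1000$ |
|---|---|---|---|---|
| $\lambda_2$ | $0.38$ | $0.098$ | $0.0039$ | $0.000039$ |
| $\Lambda$ | $0$ (critical) | $0.0056$ | $0.010$ | $0.010$ |

**Optimality of the exponent.** By Theorem 3, every design on a ring with deficits $\varepsilon<1/4$ satisfies $\gamma\le\max\{\lambda_2,\,2-2\sqrt{1-16\varepsilon^2}\}$. No choice of tangent spaces can therefore improve the order $\varepsilon^2$ in Theorem 4.

## 6 Conclusion

For independent tangent spaces, the speed of gossip distillation is governed by $\Lambda(\mathcal G,\varepsilon)$. This gap closes when the deficits sum to one. Well beyond that point it is bounded below uniformly over all connected graphs. Coordinating the peers can save at most a factor four in the deficits.

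**Limitations and Future Work.** We assume frozen kernels, live teachers and full reference batches, and the numerical constants in Theorems 2 and 4 are not optimized. Fast contraction reaches the target only up to the floor set by $B_z$. Directions shared exactly by all peers still mix at rate $\lambda_2$, since $H$ splits over $T_\cap$ and its complement. We do not claim that trained networks satisfy R. A common invertible distortion of condition number $c$ changes $\gamma$ by at most a factor $c^2$, but strongly anisotropic features need a separate analysis.

# Appendix

## A Standard Facts

**(F1)** If $B\succ0$ and $y>0$, then $B\succeq ye_ke_k^\top$ if and only if $y(B^{-1})_{kk}\le1$. The same holds with both inequalities strict.

**(F2)** Let $B$ be symmetric with nonpositive off-diagonal entries. If $B\succ0$, then $B^{-1}$ is entrywise nonnegative. If $B\succeq0$ is singular, it has a nonzero, entrywise nonnegative null vector.

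**(F3) Gaussian comparison** (Gordon 1985). Let $X_{a,b}$ and $Y_{a,b}$ be centered Gaussian processes on a finite product set. Suppose $\mathbb EX_{a,b}X_{a',b'}\ge\mathbb EY_{a,b}Y_{a',b'}$, with equality whenever $a=a'$. For deterministic $c_{a,b}$, the variable $\min_a\max_b(X_{a,b}-c_{a,b})$ stochastically dominates $\min_a\max_b(Y_{a,b}-c_{a,b})$. Finite approximation extends this to continuous processes and thresholds on compact sets.

**(F4) Asymptotic freeness** (Voiculescu 1991; orthogonal case in Collins and Śniady 2006). Let $Q_1,\dots,Q_N$ be independent uniformly random projectors with $\operatorname{tr}Q_i/n\to\varepsilon_i$. If $\ell\ge1$ and consecutive indices among $i_1,\dots,i_\ell$ differ, then $n^{-1}\operatorname{tr}\prod_j(Q_{i_j}-\varepsilon_{i_j}I)\to0$ in probability.

## B Convergence Proof

### B.1 Proof of Lemma 1

(a) Put $U_i=Z_i-Z_i^\circ-v\in T_i$. The choice of $v$ says that initially $\sum_i\Theta_i^\dagger U_i\perp T_\cap$. An event changes this sum by $-w(\Pi_i-\Pi_j)(P_i-P_j)$, which is orthogonal to $T_\cap$. Hence at all times

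$$
N\mathcal V_t=\min_{v'\in T_\cap}\sum_i\|U_i-v'\|^2_{\Theta_i^\dagger}\le\frac{\mathcal L[U]}{\kappa_-\gamma}.\tag{7}
$$

For the active edge put $u=U_i-U_j$, $a=Z_i^\circ-Z_j^\circ$ and $d=P_i-P_j$. Then $d=J(u+a)$, where $J$ is the softmax Jacobian averaged over the segment from $Z_j$ to $Z_i$. At each reference point the Jacobian has quadratic form $\operatorname{Var}_P(\cdot)/\tau$. On centered vectors this gives $(p_{\min}/\tau)I\preceq J\preceq I/(2\tau)$. Since $w\kappa_+\le\tau$,

$$
\begin{aligned}
N(\mathcal V_{t+1}-\mathcal V_t)&=-2w\langle u,d\rangle+w^2\langle d,(\Theta_i+\Theta_j)d\rangle\\
&\le-2w\langle u,J(u+a)\rangle+w\|u+a\|_J^2\\
&=-w\|u\|_J^2+w\|a\|_J^2\\
&\le-\eta\alpha p_{\min}\|u\|^2+\tfrac12\eta\alpha\|a\|^2.
\end{aligned}
$$

Average over edges, and use (7) and $\mathcal L[Z^\circ]\le2d_{\max}NB_z^2$. Iterating gives (2). The contraction factors here and in (b) are nonnegative because $\gamma\le N\le2|E|$.

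(b) Use the coordinates $x_i=(\Theta_i^\dagger)^{1/2}(Z_i-Z^\star)\in T_i$. The derivative of the event map at $x=0$ has mean $I-w\mathcal K/|E|$, where

$$
\langle x,\mathcal Kx\rangle=\sum_{\{i,j\}\in E}\|\Theta_i^{1/2}x_i-\Theta_j^{1/2}x_j\|^2_{J_\star}
$$

and $J_\star$ is the softmax Jacobian at $Z^\star$. The kernels of $\mathcal K$ and $H$ have equal dimension. By Courant–Fischer, the least positive eigenvalue $\mu$ of $\mathcal K$ is at most $\kappa_+\gamma/(2\tau)$.

Start at $x^0=sx$, for a corresponding eigenvector $x$. Then $v=0$ and $\mathbb Ex^t=s(1-w\mu/|E|)^tx+O(s^2)$. Apply Jensen's inequality and let $s\to0$.

(c) The update is the convex combination, with weights $\alpha$ and $1-\alpha$, of (1) at $\alpha=1$ and a pure task step of size $\eta$. The task step changes $\|U_i\|^2_{\Theta_i^\dagger}$ by at most $-2\eta\langle U_i,\nabla f_i\rangle+\eta^2\kappa_+\|\nabla f_i\|^2$. This is nonpositive because $\langle U_i,\nabla f_i\rangle\ge\|\nabla f_i\|^2/L_f$. Convexity of $\mathcal V$ gives the same recursion as in (a). ∎

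### B.2 Proof of Lemma 2

Let $\mathcal X$ be the compact convex set of tuples of matrices $X_k\succeq0$ with $\sum_k\operatorname{tr}X_k=1$. The right side of (4) is $\sup_y\min_{\mathcal X}\sum_k\operatorname{tr}(D_k(y)X_k)$. By Sion's minimax theorem it equals the minimum of $\sum_k\operatorname{tr}(\mathcal LX_k)$ over $\mathcal X$ subject to

$$
(X_i)_{ii}=\varepsilon_i\sum_k(X_k)_{ii}\qquad\text{for all }i.
$$

A feasible point of (3) gives a feasible tuple of equal value through $(X_k)_{ij}=z_i(k)z_j(k)$. Conversely, $z_i(k)=\sqrt{(X_k)_{ii}}$ is feasible for (3). Its value is no larger, because $(X_k)_{ij}\le z_i(k)z_j(k)$. This proves (4).

Now take $y$ with all $D_k(y)\succ\lambda I$, and let $y_j$ be its largest entry. Then

$$
0<\mathbf 1^\top D_j(y)\mathbf 1\le\Big(\sum_i\varepsilon_i-1\Big)y_j.
$$

If $\sum_i\varepsilon_i<1$, all entries are negative. If $\sum_i\varepsilon_i>1$, then $y_j>0$. In that case replace the negative entries by zero. Each new $D_k$ dominates the old $D_k$ if $y_k\ge0$, and the old $D_j$ otherwise. A small perturbation then makes all entries positive. ∎

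### B.3 Escape from a Product of Random Subspaces

**Lemma B1.** *Assume R. Let $A$ be symmetric, and let $\Sigma$ be positive diagonal with $B=A+\Sigma\succ0$. Put $K=\Sigma^{1/2}B^{-1}\Sigma^{1/2}$ and*

$$
W_{ij}=K_{ij}\langle h_i,h_j\rangle/\sqrt{k_ik_j},
$$

*where the $h_i\in\mathbb R^n$ are independent standard Gaussian vectors. For $0<\delta<1$, the form $A[\cdot]$ fails to be positive definite on $T$ with probability at most*

$$
\Pr\big(\|W\|\ge1-\delta/2\big)+2Ne^{-\delta^2k_{\min}/256}.
$$

*Proof.* Write $T_i=\ker\Gamma_i$, for independent standard Gaussian $k_i\times n$ matrices $\Gamma_i$. Let $\mathcal S=\{U:\|U\|=1,\ A[U]\le0\}$, which we may assume is nonempty. For $U\in\mathcal S$, a peer $i$ and a unit vector $u\in\mathbb R^{k_i}$, define

$$
X_{U,(i,u)}=\langle u,\Gamma_iU_i\rangle+\nu_i\|U_i\|,\qquad Y_{U,(i,u)}=\|U_i\|\langle a_i,u\rangle+\langle h_i,U_i\rangle,
$$

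with independent standard Gaussians $\nu_i\in\mathbb R$ and $a_i\in\mathbb R^{k_i}$. The covariance of $X$ minus that of $Y$ is

$$
\mathbf 1_{\{i=i'\}}\big(1-\langle u,u'\rangle\big)\big(\|U_i\|\|U_i'\|-\langle U_i,U_i'\rangle\big).
$$

This is nonnegative, and it vanishes when $U=U'$. Apply F3 with thresholds $t_0\|U_i\|$, where $t_0=\delta\sqrt{k_{\min}}/8$. The two min-max values satisfy $\Pr(\Phi_X\le0)\le\Pr(\Phi_Y\le0)$.

If $T$ meets $\mathcal S$ and all $\nu_i\le t_0$, then $\Phi_X\le0$.

If $\Phi_Y\le0$ and all $\|a_i\|\ge(1-\delta/8)\sqrt{k_i}$, then some $U\in\mathcal S$ satisfies $\langle h_i,U_i\rangle^2\ge(1-\delta/2)k_i\|U_i\|^2$ for every $i$. For this $U$,

$$
(1-\delta/2)B[U]\le(1-\delta/2)\Sigma[U]\le\sum_i\frac{\Sigma_{ii}}{k_i}\langle h_i,U_i\rangle^2\le\|W\|\,B[U].
$$

The last step holds because $W$ is the Gram matrix of the vectors $\sqrt{\Sigma_{ii}/k_i}\,B^{-1/2}e_i\otimes h_i$. Hence $\|W\|\ge1-\delta/2$.

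The Gaussian tail bound and $\Pr(\chi_k^2\le(1-x)k)\le e^{-kx^2/4}$ bound each of the $2N$ excluded events by $e^{-\delta^2k_{\min}/256}$. ∎

For fixed $N$, $A$ and $\Sigma$, the law of large numbers gives $W\to\operatorname{diag}(K_{ii}/\varepsilon_i)$. Consequently,

$$
K_{ii}<\varepsilon_i\ \text{ for all }i\quad\Longrightarrow\quad\Pr\big(A[\cdot]\text{ is positive definite on }T\big)\to1.\tag{8}
$$

### B.4 Proof of Theorem 1

The minimum in (3) is zero exactly when a constant tuple is feasible, that is, when $\sum_i\varepsilon_i=1$. If $\sum_i\varepsilon_i<1$, then $T_\cap\ne\{0\}$ for large $n$, so $\gamma\le\lambda_2$. It remains to prove convergence. For the lower bounds, fix $0<\lambda<\Lambda$ and take $y$ from Lemma 2.

**Lower bound above the threshold.** Put $A=\mathcal L-\lambda I$ and $\Sigma=\operatorname{diag}(\varepsilon_iy_i)$. By F1, $K_{ii}<\varepsilon_i$. By (8), $\gamma>\lambda$ with probability tending to one.

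**Lower bound below the threshold.** Put $x=-y$, $\Delta=\operatorname{diag}(\varepsilon_ix_i)$, $A=\mathcal L-\lambda I$ and $A_0=A-\Delta$. We know that $A_0+x_ke_ke_k^\top\succ0$ and $\mathbf 1^\top A\mathbf 1<0$. Thus $A_0$ and $A$ each have $N-1$ positive eigenvalues and one negative eigenvalue. The matrix determinant lemma then gives $1+x_k(A_0^{-1})_{kk}<0$.

Let $\tilde A=\Delta^{-1/2}A_0\Delta^{-1/2}$. Since $I+\tilde A$ is congruent to $A$, the negative eigenvalue of $\tilde A$ is less than $-1$. Therefore

$$
\Delta^{1/2}(\Delta^{-1}-A^{-1})\Delta^{1/2}=I-(I+\tilde A)^{-1}\succ0.
$$

Apply (8) to the spaces $T_i^\perp$, whose deficits tend to $1-\varepsilon_i$, with the matrix $-A^{-1}$ and $\Sigma=\Delta^{-1}$. Here $K=I+\tilde A^{-1}$, and

$$
K_{kk}=1+\varepsilon_kx_k(A_0^{-1})_{kk}<1-\varepsilon_k.
$$

So, with probability tending to one, $A^{-1}[\cdot]$ is negative definite on $T^\perp$.

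On this event $A[\cdot]$ is negative definite on $T'=(A^{-1}\otimes I)T^\perp$. This space has dimension $\sum_ik_i$ and is orthogonal to $T$ for the form $A[\cdot]$. Also $\dim\ker H\ge n-\sum_ik_i$. If $H$ had an eigenvalue in $(0,\lambda)$, then its eigenvector, $\ker H$ and $T'$ would span a negative definite subspace of dimension at least $n+1$. But $A\otimes I$ has only $n$ negative eigenvalues. Hence $\gamma\ge\lambda$.

**Upper bound.** Take a feasible point of (3) with every $z_i\ne0$. Such points are dense in the feasible set. We turn it into test vectors for $H$. Put

$$
r_i=\sqrt{\frac{\varepsilon_i}{1-\varepsilon_i}},\qquad S_i=\frac{\Pi_i-(1-\varepsilon_i)I}{\sqrt{\varepsilon_i(1-\varepsilon_i)}}.
$$

Then $I+r_iS_i=\Pi_i/(1-\varepsilon_i)$, and $S_i^2=I+b_iS_i$ for a constant $b_i$.

Consider words $\omega=\omega_1\cdots\omega_\ell$ over $V$ in which consecutive letters differ, and put $S_\omega=S_{\omega_1}\cdots S_{\omega_\ell}$. Give matrices the inner product $n^{-1}\operatorname{tr}(X^\top Y)$, with norm $\|\cdot\|_2$. Then

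$$
\langle S_\omega,S_{\omega'}\rangle\to\mathbf 1_{\{\omega=\omega'\}}\quad\text{in probability}.\tag{9}
$$

If the first letters differ, or exactly one word is empty, this is F4. If both words begin with $i$, substitute $S_i^2=I+b_iS_i$. The second term vanishes by F4, and the first is handled by induction.

Define $c(i)=1$ on one-letter words, and $c(i\omega)=c(\omega)\,r_i\,z_i(\omega_1)/z_i(i)$. The constraint in (3) reads $z_i(i)^2=r_i^2\sum_{k\ne i}z_i(k)^2$. By induction,

$$
\sum_{|\omega|=\ell,\ \omega_1=k}c(\omega)^2=1\qquad\text{for all }k\text{ and all }\ell\ge1.\tag{10}
$$

For an integer $m\ge2$ set

$$
Y_i=(I+r_iS_i)\sum_{1\le|\omega|\le m,\ \omega_1\ne i}c(\omega)z_i(\omega_1)S_\omega.
$$

Every column of $Y_i$ lies in $T_i$. For every word with $2\le|\omega|\le m$, including those that begin with $i$, the coefficient of $S_\omega$ in $Y_i$ is $c(\omega)z_i(\omega_1)$. At lengths $1$ and $m+1$ it is either that number or zero. By (9) and (10), as $n\to\infty$,

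$$
\sum_i\|Y_i\|_2^2\to m+O(1),\qquad\sum_{\{i,j\}\in E}\|Y_i-Y_j\|_2^2\to m\,\mathcal L[z]+O(1),\tag{11}
$$

with errors bounded uniformly in $m$.

It remains to remove the component in $\ker H$. Let $\Pi_\cap$ project onto $T_\cap$. The spaces are almost surely in general position, so $\|\Pi_\cap\|_2^2\to\pi_0=\max\{0,1-\sum_i\varepsilon_i\}$. We have $S_\omega\Pi_\cap=\Pi_\cap S_\omega=\chi(\omega)\Pi_\cap$, where $\chi(\omega)=\prod_jr_{\omega_j}$. Hence $Y_i\Pi_\cap=\Pi_\cap Y_i=\beta_i\Pi_\cap$, for a number $\beta_i$ independent of $n$.

If $\pi_0>0$, then (9) and Bessel's inequality give $\sum_\omega\chi(\omega)^2\le1/\pi_0$. By (10) and Cauchy–Schwarz,

$$
|\beta_i|\le\sum_{\ell=1}^{m+1}\Big(\sum_{|\omega|=\ell}\chi(\omega)^2\Big)^{1/2}=o(\sqrt m),
$$

because the terms of the outer sum are square-summable. Thus $\pi_0\beta_i^2=o(m)$ in all cases.

Corresponding columns of the matrices $Y_i(I-\Pi_\cap)$ form vectors of $T$ orthogonal to $\ker H$. Summing their Rayleigh inequalities gives

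$$
\gamma\sum_i\big(\|Y_i\|_2^2-\beta_i^2\|\Pi_\cap\|_2^2\big)\le\sum_{\{i,j\}\in E}\|Y_i-Y_j\|_2^2.
$$

Let $n\to\infty$ using (11), then let $m\to\infty$, and finally let $z$ approach a minimizer of (3). ∎

### B.5 Proofs of Theorem 2, Lemma 3 and Theorem 4

**Proof of Theorem 2.** Fix $0<\lambda<\Lambda(\mathcal G,(1-\delta)\varepsilon)$, and take a positive $y$ from Lemma 2 for these deficits. Put $\Sigma=(1-\delta)\operatorname{diag}(\varepsilon_iy_i)$ and $A=\mathcal L-(1-\delta)\lambda I$. Then $B=A+\Sigma\succ y_ke_ke_k^\top$ for each $k$, and

$$
B=(1-\delta)(\mathcal L+\Sigma-\lambda I)+\delta(\mathcal L+\Sigma)\succeq\delta\Sigma.
$$

By F1 and F2, the matrix $\tilde K_{ij}=K_{ij}/\sqrt{k_ik_j}$ is entrywise nonnegative and satisfies

$$
\tilde K_{ii}\le(1-\delta)/n,\qquad\|\tilde K\|\le\beta:=1/(\delta k_{\min}).
$$

The matrix $W$ of Lemma B1 is a sum of $n$ independent copies of $X=D\tilde KD$, where $D$ is diagonal with independent standard Gaussian entries. Sign symmetry makes $\mathbb EX^p$ diagonal. Hölder's inequality and the nonnegativity of $\tilde K$ give, for $p\ge1$,

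$$
(\mathbb EX^p)_{ii}\le(2p-1)!!\,(\tilde K^p)_{ii}\le p!\,(2\beta)^{p-1}(1-\delta)/n.
$$

For $\vartheta=\delta/(8\beta)$ it follows that

$$
\|\mathbb Ee^{\vartheta X}\|\le1+\frac{(1-\delta)\vartheta}{n(1-\delta/4)}\le e^{(1-3\delta/4)\vartheta/n}.
$$

As in Ahlswede and Winter (2002), the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}e^{\vartheta W}\le N\|\mathbb Ee^{\vartheta X}\|^n$. By Markov's inequality,

$$
\Pr(\|W\|\ge1-\delta/2)\le Ne^{-\vartheta\delta/4}=Ne^{-\delta^3k_{\min}/32}.
$$

Lemma B1 now gives $H\succ(1-\delta)\lambda I$ with the stated probability. Let $\lambda$ increase to $\Lambda(\mathcal G,(1-\delta)\varepsilon)$. ∎

**Proof of Lemma 3.** Take $y_i=1/g(s)$ for all $i$. By F1, $D_k(y)\succeq(\varepsilon/g(s)-s)I$, which proves (5).

On a vertex-transitive graph the objective in (4) is concave and invariant under automorphisms. For $0<\lambda<\Lambda$, averaging the vector from Lemma 2 gives a constant $y>0$ with $\mathcal L+sI\succ ye_ke_k^\top$, where $s=\varepsilon y-\lambda$. Then $s>0$, and F1 gives $\lambda<\varepsilon/g(s)-s$. This proves equality.

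On a general graph, take $f\in\mathbb R^N$ and a simple path from $i$ to a vertex minimizing $f^2$. Telescoping $f^2$ along the path and applying Cauchy–Schwarz gives

$$
f_i^2\le\frac{\|f\|^2}N+2\sqrt{\mathcal L[f]}\,\|f\|\le\Big(\frac1{Ns}+\frac1{\sqrt s}\Big)\big(\mathcal L[f]+s\|f\|^2\big).
$$

Hence $g(s)\le1/(Ns)+1/\sqrt s$. For $\varepsilon\ge2/N$ and $s=\varepsilon^2/16$, this is at most $12/\varepsilon$. Then (5) gives $\Lambda\ge\varepsilon^2/12-\varepsilon^2/16=\varepsilon^2/48$. ∎

**Proof of Theorem 4.** Apply Theorem 2 with $\delta=1/2$. Monotonicity of $\Lambda$ and Lemma 3 give $\gamma\ge\frac12(\varepsilon/2)^2/48=\varepsilon^2/384$. Substitute this into (2). ∎

### B.6 Proofs of Lemma 4 and Theorem 3

**Proof of Lemma 4.** If every $T_i=\mathbb R^n$, the left side of (6) equals $\phi^\top f$. We remove directions one at a time. It suffices to show that each removal at a peer $a$ lowers the sum over $r$ by at most $f_a^2/g_a$, where $g_a=(B^{-1})_{aa}$.

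Let $T$ be the current product space, and remove a unit vector $q\in T_a$. Put $\xi=e_a\otimes q$ and $u=R_T\xi$, so that $\langle\xi,u\rangle=B[u]>0$. The new inverse is $R_T-uu^\top/B[u]$. The sum therefore decreases by

$$
\Big\|\sum_j\phi_ju_j\Big\|^2\Big/B[u].\tag{12}
$$

For $j\ne a$, the equation defining $u$ reads $B_{jj}u_j=\Pi_j\sum_{l\sim j}u_l$. Projections do not increase norms, so $\rho_j=\|u_j\|$ satisfies $(B\rho)_j\le0$ for $j\ne a$.

The vector $h=(\rho_a/g_a)B^{-1}e_a-\rho$ has $h_a=0$ and $(Bh)_j\ge0$ for $j\ne a$. Applying F2 to $B$ with row and column $a$ deleted gives $h\ge0$. Thus

$$
\Big\|\sum_j\phi_ju_j\Big\|\le\phi^\top\rho\le\rho_af_a/g_a.
$$

By F1, $B[u]\ge\rho_a^2/g_a$. Hence (12) is at most $f_a^2/g_a$. ∎

**Proof of Theorem 3.** Fix $0<\lambda<\gamma$. For a positive diagonal matrix $\Sigma$, write $B(\Sigma)=\mathcal L+\Sigma-\lambda I$. When $B(\Sigma)\succ0$, define

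$$
F(\Sigma)=\operatorname{diag}\Big(\frac{4\varepsilon_i}{(B(\Sigma)^{-1})_{ii}}\Big).
$$

The map $F$ is order-preserving.

*Step 1: if $B(\Sigma)\succeq\Sigma/2$ and $F(\Sigma)\preceq\Sigma$, then $B(\Sigma)\succ\Sigma/2$.*

Otherwise F2 gives a nonzero $f\ge0$ with $B(\Sigma)f=\Sigma f/2$. Apply Lemma 4 with $\phi=\Sigma f/2$. The right side of (6) is at least

$$
\tfrac12f^\top\Sigma f-\tfrac14f^\top\Sigma f=\tfrac14f^\top\Sigma f.
$$

On the other hand, $T_\cap=\{0\}$ implies $B(\Sigma)[U]\ge\Sigma[U]+(\gamma-\lambda)\|U\|^2$ on $T$. Since

$$
\langle\zeta,R_T\zeta\rangle=\max_{U\in T}\big\{2\langle\zeta,U\rangle-B(\Sigma)[U]\big\},
$$

the left side of (6) is at most

$$
\phi^\top\big(\Sigma+(\gamma-\lambda)I\big)^{-1}\phi<\phi^\top\Sigma^{-1}\phi=\tfrac14f^\top\Sigma f.
$$

This is a contradiction.

*Step 2: iteration.* Call $\Sigma$ admissible if $B(\Sigma)\succ\Sigma/2$ and $F(\Sigma)\preceq\Sigma$. Large multiples of $I$ are admissible, because $1/(B^{-1})_{ii}\le B_{ii}$ and $4\varepsilon_i<1$.

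If $\Sigma$ is admissible, so is $F(\Sigma)$. To see this, move along the segment from $\Sigma$ to $F(\Sigma)$. At a first point $\Sigma'$ where $B(\Sigma')-\Sigma'/2$ became singular, we would have $F(\Sigma')\preceq F(\Sigma)\preceq\Sigma'$, contradicting Step 1. The strict inequality therefore holds at the endpoint, and $F(F(\Sigma))\preceq F(\Sigma)$ by monotonicity.

From an admissible start, the iterates $\Sigma^{m+1}=F(\Sigma^m)$ decrease to some $\Sigma^\infty\succeq0$. By F1,

$$
B(\Sigma^m)\succeq\frac{\Sigma^{m+1}_{kk}}{4\varepsilon_k}\,e_ke_k^\top\qquad\text{for all }k.
$$

Pass to the limit and put $y_k=\Sigma^\infty_{kk}/(4\varepsilon_k)$. Formula (4) with deficits $4\varepsilon$ gives $\Lambda(\mathcal G,4\varepsilon)\ge\lambda$. Let $\lambda$ increase to $\gamma$.

*Step 3: sharpness.* On the complete graph $K_N$, take $n=N$ and $T_i=e_i^\perp$. The deficits are $1/N$, and $T_\cap=\{0\}$. The operator $H$ is a direct sum of copies of the $(N-1)\times(N-1)$ matrix $NI-\mathbf 1\mathbf 1^\top$, so $\gamma=1$.

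For equal deficits $\varepsilon$, test (3) with $z_i(i)=\sqrt{\varepsilon/N}$ and $z_i(k)=\sqrt{(1-\varepsilon)/(N(N-1))}$ for $k\ne i$. This gives

$$
\Lambda(K_N,\varepsilon)\le\big(\sqrt{\varepsilon(N-1)}-\sqrt{1-\varepsilon}\big)^2.
$$

At $\varepsilon=c/N$ the right side tends to $(\sqrt c-1)^2$, which is less than $1$ for every $0<c<4$. ∎

### B.7 Derivation of the Examples

On $K_N$ we have $g(s)=(1+s)/(s(N+s))$. With $u=1+s$,

$$
\frac\varepsilon{g(s)}-s=1+\varepsilon(N-2)-(1-\varepsilon)u-\frac{\varepsilon(N-1)}u.
$$

The maximum is at $u=\sqrt{\varepsilon(N-1)/(1-\varepsilon)}>1$ and has the tabulated value.

On the ring, put $s=2\cosh\vartheta-2$. Then $1/g(s)=2\sinh\vartheta\,\tanh(N\vartheta/2)$, so

$$
\Lambda=\sup_{\vartheta>0}\big\{2\varepsilon\sinh\vartheta\,\tanh(N\vartheta/2)-2\cosh\vartheta+2\big\}.
$$

This increases to $2-2\sqrt{1-\varepsilon^2}$ as $N\to\infty$.

On $d$-dimensional tori of growing side length, $g(s)\to g_d(s)$ locally uniformly on $s>0$. The function $1/g(s)$ is increasing and at most $2d+s$. The supremum in (5) may therefore be restricted to $s\le2d\varepsilon/(1-\varepsilon)$, and discarding $s<s_0$ changes it by at most $s_0$. Hence $\Lambda\to\sup_{s>0}\{\varepsilon/g_d(s)-s\}$.

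For $d\ge3$, the value $g_d(0)$ is finite, which gives $\Lambda\sim\varepsilon/g_d(0)$. For $d=2$ we have $g_2(s)=(4\pi)^{-1}\log(1/s)+O(1)$ as $s\to0$. The restriction $s=O(\varepsilon)$ gives the upper estimate, and $s=\varepsilon/\log^2(1/\varepsilon)$ gives the matching lower estimate. ∎
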